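# How Far a Guidance Potential Can Take Constrained Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Hamiltonian Monte Carlo may simulate its trajectories with a guidance potential unrelated to the target. We determine what this freedom can achieve, for identity mass and smooth potentials of unrestricted complexity. On any embedded manifold, three RATTLE steps approximate in measure every volume-preserving involution of phase space whose jumps lie within the range of the constraint solver. On $\mathbb R^d$ this covers all jumps. On a compact connected manifold, all jumps are covered by a number of steps that depends only on the manifold and the solver. Two steps do not suffice on $\mathbb R^d$. Moreover, there are $N$-mode targets on the line for which every one- or two-step sampler needs $\Omega(N)$ iterations from some warm start, while a three-step sampler needs one. We also determine, within a factor of 32, the best finite-horizon convergence rate from warm starts on $\mathbb R^d$ and on compact connected manifolds. Our potentials are large tables and do not give efficient algorithms.

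## 1 Introduction

Hamiltonian Monte Carlo (HMC) preserves its target even when trajectories are simulated with the wrong potential. This observation goes back to Duane et al. [9], and it underlies methods that replace the potential by a cheaper or learned one [10, 23].

Brubaker, Salzmann and Urtasun [7] built their Constrained HMC (CHMC) family around this freedom. A member of the family is specified by a mass matrix, a symmetric symplectic integrator, a guidance Hamiltonian and a number of steps $L$. They compared small values of $L$ experimentally, and proposed other guidance Hamiltonians and integrators as a direction for future work.

The standard lower bounds do not say how much can be gained in this way. Those of [8, 15, 26] assume that the true gradient is used, while [6] allows an arbitrary drift in a single Gaussian proposal. In the other direction, universal approximation theorems use many different shears [11, 25] or a specially designed network [24]. CHMC looks much more rigid, since it applies one potential at every step.

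We show that this rigidity disappears at the third step. Within the range of the constraint solver, three RATTLE steps with a suitable potential imitate any volume-preserving involution, and hence any valid integrator run for any length of time. On Euclidean space, one or two steps cannot. We then identify, for identity mass, the one obstruction that no guidance removes. It depends only on the dimension and on the distribution of the log-density.

Section 2 fixes notation. Section 3 gives the construction and the general theorems, and Section 4 applies them to three kinds of target. Section 5 compares them with earlier work. The proofs are in the appendix.

## 2 Guided Constrained Dynamics

Let $\mathcal M\subset\mathbb R^n$ be a smooth embedded manifold of dimension $d\ge1$, and let $\Pi_q$ be the orthogonal projection onto $\mathcal T_q\mathcal M$. The mass matrix is the identity throughout. Phase space $Z$ consists of the pairs $z=(q,p)$ with $p\in\mathcal T_q\mathcal M$, and carries the Liouville volume $\lambda$.

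The target has a smooth positive density $\pi=e^{-U}$ with respect to surface measure. Put $\mathcal H=U+|p|^2/2$, and let $\mu=\rho\lambda$ be the probability measure with $\rho\propto e^{-\mathcal H}$. A distribution $\nu$ is *$w$-warm* if $\nu\le w\pi$.

By an *involution* we always mean a Borel map $\sigma:Z\to Z$ that preserves $\lambda$ and satisfies $\sigma^2=\mathrm{id}$. It defines a $\pi$-reversible kernel $P_\sigma$: draw a Gaussian momentum, propose $\sigma(z)$, and apply the Metropolis test for $\mathcal H$. Any reversible symplectic integrator followed by a momentum flip is an involution.

For a guidance potential $\hat U$ and a step size $h$, put $g=-h^2\nabla\hat U$. We extend $\hat U$ off $\mathcal M$ so that $g$ is tangent. Eliminating the multipliers from $L$ steps of RATTLE [2], followed by a flip, gives

$$
\begin{aligned}
\Pi_{q_0}(q_1-q_0)&=hp+\tfrac12g(q_0),\\
\Pi_{q_i}(q_{i+1}+q_{i-1}-2q_i)&=g(q_i)\qquad(0<i<L),\\
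\Pi_{q_L}(q_{L-1}-q_L)&=hp'+\tfrac12g(q_L).
\end{aligned}\tag{1}
$$

Each step asks a solver to recover a point $q'$ from $q$ and $\Pi_q(q'-q)$. We describe its range by an open symmetric set $\Omega\subset\mathcal M\times\mathcal M$ of *admissible* pairs, containing the diagonal. For $(q,q')\in\Omega$, we require that the solver returns $q'$ and that $\Pi_q:\mathcal T_{q'}\mathcal M\to\mathcal T_q\mathcal M$ is invertible.

Newton's method has such a set, by its local convergence. On $\mathbb R^d$ we take all pairs. On the unit sphere, Newton's method for $|q|^2=1$ is the usual square root iteration, and we take $\Omega=\{q^Tq'>0\}$.

The *$L$-step guided map* sends $(q_0,p)$ to $(q_L,p')$ if (1) has a solution all of whose steps are admissible, and fixes $(q_0,p)$ otherwise. This convention implements the reversibility check of [16, 27]. The guided map is an involution (Appendix A.1), and we call its kernel an *$L$-step sampler*.

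We say that $\sigma_i\to\sigma$ *in measure* if $\mu\{\operatorname{dist}(\sigma_iz,\sigma z)>\varepsilon\}\to0$ for every $\varepsilon>0$. This notion does not depend on the target.

## 3 The Power of Guidance

### 3.1 A Euclidean Construction

On $\mathbb R^d$, put $m(q)=q+g(q)/2$. Then (1) becomes

$$
q_1=m(q_0)+hp,\qquad q_{i+1}=2m(q_i)-q_{i-1},\qquad q_{L-1}=m(q_L)+hp'.\tag{2}
$$

Where $\hat U(q)=|q-c|^2/h^2$, we have $m=c$. A potential assembled from such pieces therefore acts as a lookup table.

Let $I=(-\frac12,\frac12)^d$, and take finitely many disjoint cubes $X_a=x_a+\delta I$. Above them take finitely many disjoint cells $X_a\times(k+\frac\delta hI)$, indexed by $(a,k)$. Match the cells in pairs $(a,k)\leftrightarrow(b,k')$ in any way, allowing a cell to be matched with itself.

Choose points $s_a$ so far apart that the cubes $s_a+hk+\delta I$ are disjoint from each other and from all the $X_b$. Set

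$$
m=s_a\ \text{ on }X_a,\qquad m=\tfrac12(x_a+s_b+hk')\ \text{ on }s_a+hk+\delta I.
$$

For $u,v\in I$, the trajectory from $(x_a+\delta u,\ k+\frac\delta hv)$ has $q_1=s_a+hk+\delta v$ and $q_2=s_b+hk'-\delta u$. The three-step map is therefore

$$
\big(x_a+\delta u,\ k+\tfrac\delta hv\big)\longmapsto\big(x_b-\delta v,\ k'-\tfrac\delta hu\big).\tag{3}
$$

It exchanges the matched cells. If we shrink all cubes slightly about their centres, the quadratic pieces can be joined into a smooth compactly supported potential. Then (3) holds outside a set of arbitrarily small measure.

### 3.2 Universality on Manifolds

This construction uses empty space to store the table, and it uses the fact that a step carries cubes to cubes. A compact curved manifold offers neither. Three steps are nevertheless enough.

**Theorem 1** (Three Steps). *Let $\sigma(q,p)=(q',p')$ be an involution with $(q,q')\in\Omega$ almost everywhere. Then $\sigma$ is a limit in measure of three-step guided maps with smooth compactly supported potentials and step sizes tending to zero.*

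**Proof:** See Appendix A.2. □

The table is stored in a set of small volume scattered through the manifold. To make room for it, position cubes are replaced by combs with many teeth, and each comb is sent to a single storage site. The sites are arranged along sums of arithmetic progressions, so that the storage set can be tiled by all the distorted combs that arrive there.

**Theorem 2** (Arbitrary Jumps). *Suppose that almost every point of $\mathcal M$ can be joined to a fixed point $o$ by $j\ge1$ admissible steps. Then every involution is a limit in measure of $(2j+3)$-step guided maps with smooth compactly supported potentials.*

**Proof:** See Appendix A.3. □

The first $j$ steps carry most of the manifold into a small ball, the next three apply Theorem 1, and the last $j$ undo the transport.

The hypothesis holds on every compact connected manifold, because $\Omega$ contains all sufficiently close pairs. On a sphere with Newton's method we can take $j=2$, so seven steps suffice in every dimension. Some dependence on $\mathcal M$ is unavoidable, since a proposal travels at most $L$ admissible steps.

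In both theorems the chains converge too. For every target, every $\nu\ll\pi$ and every $t$, the law after $t$ iterations tends to $\nu P_\sigma^t$ in total variation (Lemma 2).

**Theorem 3** (Two Steps). *On $\mathbb R^d$, for every $d\ge1$, some involution is not a limit in measure of one- or two-step guided maps, whatever their potentials and step sizes.*

**Proof:** See Appendix A.4. □

A two-step trajectory and its reversal share their middle point. This gives an identity that survives limits and fails for the exchange of two cubes.

### 3.3 The Best Rate of the Family

Draw $q\sim\pi$ and put $E=U(q)+G$, where $G$ is an independent Gamma variable with shape $d/2+1$ and unit scale. Define

$$
\gamma(\pi)=\inf_f\frac{\mathbb E\operatorname{Var}(f(q)\mid E)}{\operatorname{Var}f(q)},
$$

over nonconstant $f\in L^2(\pi)$. This is the spectral gap of a slice sampler of the kind studied in [28]. Equivalently, $1-\gamma$ is the squared maximal correlation of $U(q)$ and $U(q)+G$. Thus $\gamma$ depends only on $d$ and the law of $U(q)$.

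**Theorem 4** (Optimal Rate). *Let $\gamma=\gamma(\pi)$.*

*(a) On any $\mathcal M$, for every $\beta\in(2\gamma,1)$ there are a 2-warm $\nu$ and $c>0$ such that, for all involutions $\sigma$ and all $t$,*
$$\|\nu P_\sigma^t-\pi\|_{TV}\ge c(1-\beta)^t.$$

*(b) On $\mathbb R^d$, for every $\varepsilon>0$ there is a three-step sampler $P$ such that, for all $w$, all $w$-warm $\nu$ and all $t$,*
$$\|\nu P^t-\pi\|_{TV}\le\tfrac12\sqrt w\,(1-\gamma/16)^t+wt\varepsilon.$$

*(c) Under the hypothesis of Theorem 2, there are $(2j+3)$-step samplers $P_i$ such that, for all $w$, all $w$-warm $\nu$ and all $t$,*
$$\lim_{i\to\infty}\|\nu P_i^t-\pi\|_{TV}\le\tfrac12\sqrt w\,(1-\gamma/16)^t.$$

*The potentials in (b) and (c) are smooth and compactly supported.*

**Proof:** See Appendix A.5. □

If the exponential variable of the Metropolis test is counted as energy, every involution conserves $E$, and this gives (a). For the converse we construct a symmetric proposal that equilibrates all sublevel sets of $\mathcal H$ at a common rate, and then imitate it by guidance.

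The samplers in (b) and (c) preserve $\pi$ exactly. The guarantees concern warm starts and arbitrarily long finite horizons. We do not claim that these samplers have a spectral gap or converge from every point.

## 4 Examples

### 4.1 Many Modes

Let $N\ge2$, let $I_a=[N^34^a,N^34^a+1]$, and put $A=I_1\cup\dots\cup I_N$. Let $\pi$ be any smooth positive density on $\mathbb R$ that is constant on $A$ and has $\pi(A)\ge1-N^{-2}$.

**Theorem 5** (Separation). *For every one- or two-step sampler $P$ for this target, with any guidance potential and step size, there is a 2-warm $\nu$ such that*
$$\|\nu P^t-\pi\|_{TV}\ge\tfrac12-6t/N\qquad\text{for all }t.$$
*Some three-step sampler satisfies $\|\nu P-\pi\|_{TV}\le4/N^2$ for every 2-warm $\nu$.*

**Proof:** See Appendix A.6. □

The pairwise sums of the modes are distinct, so the middle point of a two-step trajectory can serve at most two modes. This creates a bottleneck at the median of $m$.

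### 4.2 Log-Concave Targets

**Corollary 1.** *If $\pi$ is log-concave on $\mathbb R^d$, then $\gamma(\pi)\ge1/3$. Hence Theorem 4(b) holds with contraction factor $47/48$, whatever the dimension and conditioning.*

**Proof:** See Appendix A.7. □

### 4.3 A Mixture of Two Scales

Let $\pi=\frac12\mathcal N(0,\mathbf I)+\frac12\mathcal N(0,4\mathbf I)$ on $\mathbb R^d$. By chi-square concentration, $U/d$ concentrates at two values that differ by $\log2$. The variable $G/d$ also concentrates, so $E$ identifies the value with exponentially small error. Testing with an indicator gives $\gamma\le e^{-cd}$ for large $d$. By Theorem 4(a), every integrator and every guidance potential has an exponentially small convergence rate on this unimodal target.

## 5 Discussion

For identity mass, and with the cost of the potential ignored, these results settle what the integrators and guidance Hamiltonians of [7] can achieve on $\mathbb R^d$ and on compact connected manifolds. RATTLE with a fixed number of steps already approximates every member of the family.

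The closest result is that of Spanbauer, Freer and Mansinghka [24]. They approximate proposal distributions on $\mathbb R^d$ by involutive networks with $d+6$ auxiliary variables, and their theorem does not control acceptance. We approximate the involution itself, and hence the Metropolis chain. We also use the standard integrator with one scalar potential, allow constraints, and find the least number of steps on $\mathbb R^d$.

Turaev [25] and Jin et al. [11] approximate symplectic maps in stronger norms, with no fixed bound on the number of shears. Katok [12] showed that general symplectic maps are flexible in measure. Storing information in fine digits, as in Section 3.1, resembles the three-layer coupling flows of Koehler, Mehta and Risteski [13]. Approximation by permutations of cubes is classical [14], and Lemma 1 uses an elementary form of Alberti's theorem [1].

Theorem 4(a) applies a known principle, that slice sampling dominates Metropolis updates [19, 22]. The role of the energy distribution in HMC is discussed in [3, 21]. The new part is the converse within a universal constant. It contrasts with the slow mixing of unguided HMC on multimodal targets [18]. The proof of Corollary 1 adapts the contraction method of [20]. The corollary shows that dimension-dependent warm-start lower bounds such as those of [8, 26] cannot extend to three arbitrarily guided steps.

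Our potentials depend on the step size and are far from the small-step regime. Their tables can be exponentially large or worse. A lower bound for learned samplers such as [17] that goes beyond the energy obstruction must therefore use some restriction that excludes these maps, such as a limit on size or regularity. We leave open what small potentials can do, whether two steps can mix in dimension-free time on all log-concave targets, and whether curvature can make two steps universal.

# A Appendix

## A.1 Preliminaries

**Coordinates.** Cover $\mathcal M$, up to a null set, by countably many disjoint charts, and combine them into one parametrization $\varphi:\mathcal O\to\mathcal M$ with $\mathcal O\subset\mathbb R^d$ open. Represent momenta and forces by their images under $D\varphi^T$. Then $\lambda=dx\,dp$, and the quantity $\Pi_q(q'-q)$ in (1) becomes

$$
\alpha(x,y)=D\varphi(x)^T(\varphi(y)-\varphi(x)).
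$$

The matrix $B(x,y)=\partial_y\alpha=D\varphi(x)^TD\varphi(y)$ is invertible on $\Omega$, and $B(y,x)=B(x,y)^T$.

**Volume preservation.** We allow any Borel tangent field $g$ in (1), and write $\Psi_g$ for the guided map. An admissible trajectory is unique when it exists, and (1) is symmetric under reversal. Hence $\Psi_g^2=\mathrm{id}$.

The maps $(x,y)\mapsto(x,\alpha(x,y)/h)$ and $(x,y)\mapsto(y,\alpha(y,x)/h)$ are injective on $\Omega$ and have the same absolute Jacobian. So a force-free step followed by a flip is an involution $D$ of an open subset of $Z$. Extend it by the identity.

On the invariant set where the trajectory is admissible, $\Psi_g$ is a product of copies of $D$, flips and kicks $p\mapsto p+g(q)/2h$. Elsewhere it is the identity. It therefore preserves $\lambda$.

**Convergence.** For volume-preserving bijections, $T_i\to T$ in measure if and only if $f\circ T_i\to f\circ T$ in $L^1(\lambda)$ for every $f\in L^1(\lambda)$. The forward direction follows from Scheffé's lemma for nonnegative $f\in C_c$, and then from density. For the converse, pass to almost everywhere convergent subsequences for a countable family of bump functions. Since these operators are isometries, composition is continuous.

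**Lemma 1.** *For fixed $h$ and $L$ and any Borel field $g$, the map $\Psi_g$ is a limit in measure of guided maps with smooth compactly supported potentials.*

*Proof.* Fix a compact subset of $\mathcal M$ and $\varepsilon>0$. By Lusin's theorem, all but volume $\varepsilon$ of it is covered by finitely many disjoint compact sets, on each of which $|g(q)-\Pi_qw|<\varepsilon$ for a constant $w\in\mathbb R^n$. Choose $\hat U\in C_c^\infty$ with $-h^2\hat U=w^Tq$ near each set. In this way we obtain smooth gradient fields converging to $g$ locally in measure.

The kicks converge in measure, and hence so do all the partial products that make up the trajectory. The same holds for the indicator that a partial product lies in the domain of $D$. Thus both the endpoints and the admissibility tests converge. □

**Lemma 2.** *If $\sigma_i\to\sigma$ in measure, then $\|\nu P_{\sigma_i}^t-\nu P_\sigma^t\|_{TV}\to0$ for every $\nu\ll\pi$ and every $t$.*

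*Proof.* The Metropolis probability is continuous in $(z,\sigma z)$. So $P_{\sigma_i}f\to P_\sigma f$ in $L^1(\pi)$ for bounded continuous $f$, by dominated convergence. The operators are contractions, so this extends to all $f\in L^1(\pi)$ and to powers. By reversibility, $P_\sigma^t(d\nu/d\pi)$ is the density of $\nu P_\sigma^t$. □

## A.2 Proof of Theorem 1

By Lemma 1 it suffices to construct Borel fields.

**Step 1: Reduction to matched cubes.** Partition $\mathcal O\times\mathbb R^d$, up to a null set, into small dyadic cubes $Z_i$ whose closures lie in $\mathcal O\times\mathbb R^d$. The sets $Z_{il}=Z_i\cap\sigma(Z_l)$ satisfy $\lambda(Z_{il})=\lambda(Z_{li})$.

Keep a finite symmetric family of pairs $(i,l)$ for which the product of the closed position cubes lies in $\Omega$. Since $\Omega$ is open, a fine partition lets the kept sets carry as much $\mu$-mass as we wish.

Approximate each kept $Z_{il}$ by the dyadic cubes of side $\eta$ of which it fills more than half. As $\eta\to0$, the error tends to zero. After discarding cubes of vanishing total volume, $(i,l)$ and $(l,i)$ have equally many cubes, and we match them. For $i=l$, match each cube with itself.

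We obtain finitely many disjoint open cubes $C=X_a\times K$, with partners $C^*=X_b\times K^*$. Here $X_a=c_a+(0,\eta)^d$ for $a=1,\dots,J$, and $\overline X_a\times\overline X_b\subset\Omega$. Write $a\sim b$ when such a pair exists. For most $z\in C$, the point $\sigma z$ and the cube $C^*$ lie in the same $Z_l$. It therefore suffices to prove the following.

> **Claim.** Given $\varepsilon\in(0,1)$, for all sufficiently small $h$ there are a Borel field $g$ and a Borel set $Y$ with this property. For all but a fraction $5\varepsilon$ of each $C$, the three-step trajectory is admissible, stays in $\bigcup X_a$, ends in $C^*$, and has $q_1,q_2\in Y$ and $q_0,q_3\notin Y$.

**Step 2: A linear model.** Fix $\omega\in[0,\eta]^d$ and put

$$
B_{ab}=B(c_a+\omega,c_b+\omega),\qquad\Lambda_{ab}=-B_{ab}^{-1}B_{aa}\quad(a\sim b).
$$

We work in copies $Q_1,\dots,Q_J$ of a large cube $(0,R)^d$. We will define piecewise constant functions $m$ and $k$ and study the system

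$$
\begin{aligned}
v&=m(u)+B_{aa}^{-1}p,&v'&=\Lambda_{ab}u+k(v),\\
v&=\Lambda_{ba}u'+k(v'),&v'&=m(u')+B_{bb}^{-1}p',
\end{aligned}\tag{4}
$$

where $u,v\in Q_a$ and $u',v'\in Q_b$. Given $(u,p)$, it determines $v,v',u',p'$ in turn.

*Ports.* The port of $C=X_a\times K$ is $P_C=B_{aa}^{-1}K$. Ports with the same $a$ are disjoint, and all ports lie in some open cube $\Gamma$. If $C^*$ lies above $X_b$, the ratio

$$
\frac{|P_C|}{|\det\Lambda_{ba}|}=\frac{\eta^d|\det B_{ab}|}{\det B_{aa}\det B_{bb}}
$$

is the same for $C$ and $C^*$. So for small $\delta$ there are integers $n_C=n_{C^*}$ such that $P_C$ contains $n_C$ disjoint translates of $\Lambda_{ba}(0,\delta)^d$, which fill all but a fraction $\varepsilon$ of it. Fix such a $\delta$, and then an integer $N$ with

$$
N\delta^d\ge2^{J+1}|\Gamma|/\varepsilon.\tag{5}
$$

*Combs.* For positive multiples $s_1,\dots,s_J$ of $\delta$, put

$$
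D_a=\{0,s_a,\dots,(N-1)s_a\}e_1,\qquad A_a=D_a+(0,\delta)^d,\qquad S_a=\sum_{b\sim a}\Lambda_{ba}D_b.
$$

The last sum is a Minkowski sum. We choose the $s_b$ so that, for every $a$, this sum is direct, the cubes $s+\Gamma$ with $s\in S_a$ are disjoint, and $S_a+\Gamma$ has a periodic packing by translates with density at least $2^{-J}$.

To do so, add the summands in the order $b=1,\dots,J$. The initial shape $\Gamma$ tiles space. Suppose the current shape $F$ has a periodic packing of density $\theta$, and put $w=s_b\Lambda_{ba}e_1$. For large $s_b$, a cube having $w$ as an edge contains members of this packing that fill a fraction at least $\theta/2$ of it. Repeat this arrangement $N$ times along $w$, and tile space with the resulting box. This packs the disjoint union $F+\Lambda_{ba}D_b$ with density at least $\theta/2$. One large $s_b$ serves all $a\sim b$.

*Sites.* Let $R$ be a large common multiple of $N^{J+1}\delta$ and all the $Ns_a$. Up to a null set, $Q_a$ is tiled by $T=R^d/(N\delta^d)$ translates of $A_a$, which we call combs. The number $T$ is divisible by the cardinality of $S_a$.

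For large $R$, the members of the packing that lie inside $Q_a$ contain at least $2^{-J-1}R^d/|\Gamma|$ copies of $\Gamma$. By (5), this is at least $T$. We can thus choose a set $\Sigma_a$ of exactly $T$ sites which is a disjoint union of translates of $S_a$, and for which the cubes $s+\Gamma$, $s\in\Sigma_a$, are disjoint subsets of $Q_a$. By (5) again, the storage set $Y_a=\Sigma_a+\Gamma$ has volume at most $\varepsilon R^d$.

Match combs and sites bijectively. Let $m(u)$ be the site of the comb containing $u$. For $v\in s+\Gamma$, define $\tau(v)$ so that $\tau(v)+A_a$ is the comb of $s$.

*Blocks.* Let $C$ lie above $X_a$ and $C^*$ above $X_b$. The set $\Sigma_a$ is a disjoint union of $T/N$ translates of $\Lambda_{ba}D_b$. Hence $\Sigma_a+P_C$ contains $n_CT/N$ disjoint translates of $\Lambda_{ba}A_b$, which we call blocks. They fill all but a fraction $\varepsilon$ of every $s+P_C$.

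Since $n_C=n_{C^*}$, we can match the blocks of $C$ with those of $C^*$. If $C=C^*$, match each block with itself. When $t+\Lambda_{ba}A_b$ is matched with $t'+\Lambda_{ab}A_a$, define on these two blocks, respectively,

$$
k(v)=t'-\Lambda_{ab}\tau(v),\qquad k(v')=t-\Lambda_{ba}\tau(v').
$$

Now let $u$ lie in a comb and $p\in K$, and suppose that $v$ lies in the first block. Then $u\in\tau(v)+A_a$, and (4) gives

$$
v'=t'+\Lambda_{ab}(u-\tau(v)),\qquad u'=\tau(v')+\Lambda_{ba}^{-1}(v-t).
$$

Thus $v'$ lies in the matched block, and $u'$ lies in the comb belonging to the site of $v'$. It follows that $v'-m(u')\in P_{C^*}$, that is, $p'\in K^*$.

The map $(u,p)\mapsto(u',p')$ is its own inverse, and its absolute Jacobian is

$$
\frac1{\det B_{aa}}\cdot\frac{|\det\Lambda_{ab}|}{|\det\Lambda_{ba}|}\cdot\det B_{bb}=1.
$$

Call $(u,p)$ *good* if, in addition, $u\notin\overline Y_a$ and $u'\notin\overline Y_b$. The good points form an open set that fills a fraction at least $1-3\varepsilon$ of $Q_a\times K$. Fix a compact subset that fills a fraction at least $1-4\varepsilon$.

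**Step 3: Transfer to the manifold.** Let $x_a=c_a+\omega'$, where $\omega'$ is near $\omega$ and $x_a+hQ_a\subset X_a$. On these small cubes define

$$
\begin{aligned}
g(x_a+hu)&=2hB_{aa}(m(u)-u),\\
g(x_a+hv)&=\alpha(x_a+hv,x_b)+h\big(B_{ab}k(v)-B_{aa}v\big).
\end{aligned}
$$

The first formula applies when $u$ lies in a comb and outside $Y_a$. The second applies when $v$ lies in a block whose partner is in $Q_b$. Put $g=0$ elsewhere.

Substitute the positions $x_a+hu$, $x_a+hv$, $x_b+hv'$, $x_b+hu'$ into (1). Taylor's formula gives

$$
\begin{aligned}
h^{-1}\alpha(x_a+hu,x_a+hv)&=B_{aa}(v-u)+O(h+|\omega'-\omega|),\\
h^{-1}\big[\alpha(x_a+hv,x_b+hv')-\alpha(x_a+hv,x_b)\big]&=B_{ab}v'+O(h+|\omega'-\omega|),
\end{aligned}
$$

with errors bounded in $C^1$ on bounded sets. So, after division by $h$, the four equations are small perturbations of equations equivalent to (4).

Along the compact family of good trajectories, $m$ and $k$ are locally constant, and each equation has an invertible coefficient for its new unknown. Apply the inverse function theorem to each equation in turn. It gives $\theta(\omega)>0$ such that, when $h$ and $|\omega'-\omega|$ are less than $\theta(\omega)$, there is an exact solution that visits the same open pieces and ends in $C^*$. Its outer steps are admissible because they are short. Its middle step is admissible because $X_a\times X_b\subset\Omega$.

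By compactness, $[0,\eta]^d$ splits into finitely many boxes, each within distance $\theta(\omega)$ of some $\omega$. Fill each box with disjoint cubes $\omega'+h(0,R)^d$, using the model for that $\omega$. For small $h$, a fraction at most $\varepsilon$ is left uncovered. Let $Y$ be the union of the transferred storage sets. This proves the Claim and the theorem. □

## A.3 Proof of Theorem 2

Choose an open neighbourhood $V$ of $o$ with $V\times V\subset\Omega$. Since $\Omega$ is open, almost every point lies in the first of a chain of nonempty open sets $V_0,\dots,V_j$ with $V_i\times V_{i+1}\subset\Omega$ and $V_j\subset V$. Take finitely many chains whose first sets carry almost all of $\pi$. In each of their later sets reserve a closed ball, with all the balls disjoint and of tiny total mass.

Let $W$ be a finite union of open coordinate cubes that carries almost all of $\pi$. Choose the cubes to have disjoint closures, each avoiding the balls and contained in the first set of some chain. Contracting the cubes to separate places in the reserved balls gives smooth embeddings $r_0=\mathrm{id},r_1,\dots,r_j$ of $W$. They have disjoint images and satisfy

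$$
(r_ix,r_{i+1}x)\in\Omega,\qquad W':=r_jW\subset V.
$$

Write $Z_W$ for the phase space above $W$. Replace $\sigma$ by the identity wherever $z$ or $\sigma z$ lies outside $Z_W$. This changes $\sigma$ on a set whose $\mu$-mass tends to zero as $\pi(W)\to1$. So it suffices to approximate an involution of $Z_W$, on $Z_W$.

Define

$$
\begin{aligned}
g(x)&=2\Pi_x(r_1x-x),\\
g(r_ix)&=\Pi_{r_ix}(r_{i+1}x+r_{i-1}x-2r_ix)\qquad(0<i<j),\\
g_0(r_jx)&=\Pi_{r_jx}(r_{j-1}x-r_jx).
\end{aligned}
$$

The trajectory from $(x,0)$ has $q_i=r_ix$ for $i\le j$. For nearby trajectories define $\tilde p$ by

$$
h\tilde p=g_0(q_j)-\Pi_{q_j}(q_{j-1}-q_j).
$$

The map $(x,hp)\mapsto(q_j,h\tilde p)$ does not depend on $h$. It is a product of smooth kicks and free steps, so it is a volume-preserving diffeomorphism between neighbourhoods of the zero sections above $W$ and $W'$. It maps the first zero section onto the second.

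It follows that $T_h:(x,p)\mapsto(q_j,\tilde p)$ converges locally uniformly, as $h\to0$, to a volume-preserving diffeomorphism $T:Z_W\to Z_{W'}$ that is linear on fibres. The inverses converge in the same way.

All jumps of the involution $T\sigma T^{-1}$ are admissible. Apply Section A.2 on the manifold $W'$. Along a sequence $h\to0$, it gives fields $\tilde g$ and sets $Y$ whose three-step maps $\tilde\Psi_h$ converge to $T\sigma T^{-1}$. Complete the definition of $g$ by

$$
g=g_0+\tfrac12\tilde g\ \text{ on }W'\setminus Y,\qquad g=\tilde g\ \text{ on }Y,
$$

and put $g=0$ at all remaining points.

If $q_j\notin Y$, the equation at $q_j$ reads $\Pi_{q_j}(q_{j+1}-q_j)=h\tilde p+\tilde g(q_j)/2$. This is the first equation for $\tilde\Psi_h$. By the Claim, apart from a set of vanishing measure, the next two positions lie in $Y$ and the third does not. These three steps therefore carry out $\tilde\Psi_h$. By reversal symmetry, the remaining $j$ steps carry out $T_h^{-1}$.

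On every compact subset of $Z_W$, the guided map thus equals $T_h^{-1}\tilde\Psi_hT_h$ outside a set of vanishing volume. Since $T_h$ preserves volume, Lusin's theorem applied to $T\sigma T^{-1}$ shows that this map converges to $\sigma$ in measure. Lemma 1 completes the proof. □

## A.4 Proof of Theorem 3

Let $X$ and $K$ be unit cubes. Choose vectors $e$ and $w$ with $X\cap(X+e)=\emptyset$ and $K\cap(K+w)=\emptyset$. Let $\sigma$ exchange $X\times K$ and $(X+e)\times K$ by translation and fix everything else. Write $T(q,p)=(q,p+w)$, and let $[z]$ denote the position of $z$.

Let $\Psi$ be a two-step map. By (2), the trajectories from $Tz$ and $T\Psi z$ have the same middle point $q_1+hw$. The sum of the two endpoints is a function of the middle point, so

$$
[Tz]+[\Psi Tz]=[T\Psi z]+[\Psi T\Psi z].
$$

Composition is continuous, so this identity holds almost everywhere for any limit of such maps. For $\sigma$ and $z=(q,p)\in X\times K$, it reads $2q=2(q+e)$, which is false.

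For a one-step map, $[\Psi Tz]-[\Psi z]=hw$ is constant in $z$, and this property also passes to limits. For $\sigma$, the difference is $-e$ on $X\times K$ and zero when $q\notin X\cup(X+e)$. □

## A.5 Proof of Theorem 4

Draw $z\sim\mu$ and let $E=\mathcal H(z)+\xi$, where $\xi$ is an independent unit exponential. Then $(q,E)$ has the law used to define $\gamma$. Given $E$, the point $z$ is uniform on $\{\mathcal H\le E\}$. The Metropolis test can be carried out by accepting exactly those proposals that lie in this set.

**Part (a).** The update preserves both $E$ and the joint law of $(z,E)$. Let $q'$ be the next position. Comparing both $f(q)$ and $f(q')$ with $\mathbb E[f(q)\mid E]$ gives

$$
\langle f,(1-P_\sigma)f\rangle_\pi=\tfrac12\mathbb E(f(q')-f(q))^2\le2\,\mathbb E\operatorname{Var}(f(q)\mid E).
$$

Choose a nonzero $f$ with mean zero and $|f|\le1$ for which the right side is at most $\beta\|f\|^2$. This choice does not depend on $\sigma$. For even $t$, the spectral theorem and Jensen's inequality give $\langle f,P_\sigma^tf\rangle\ge(1-\beta)^t\|f\|^2$.

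With $\nu=(1+f)\pi$, the left side is at most $2\|\nu P_\sigma^t-\pi\|_{TV}$. Odd $t$ follow because this distance is nonincreasing in $t$.

**An ideal proposal.** Let $v(z)=\lambda\{\mathcal H\le\mathcal H(z)\}$. Sublevel sets of $\mathcal H$ have finite volume, level sets are null, and $\lambda(Z)=\infty$. So $v$ sends $\lambda$ to Lebesgue measure on $(0,\infty)$. With $v=v(z)$ and $v'=v(z')$, put

$$
\kappa(z,z')=\frac38\,\frac{\min(v,v')^{1/2}}{\max(v,v')^{3/2}}.
$$

This is a symmetric transition density, with mass $1/4$ on $v'<v$ and mass $3/4$ on $v'>v$. Let $P_\kappa$ be the position chain that draws a momentum, proposes from $\kappa$ and applies the Metropolis test.

We claim that, for every $r>0$ and every bounded $f$ on $Z$,

$$
\inf_c\int_{v\le r}(f-c)^2d\lambda\le16\cdot\frac12\iint_{v,v'\le r}(f(z)-f(z'))^2\kappa\,d\lambda\,d\lambda.\tag{6}
$$

The argument is of Hardy type. Let $\bar f(s)$ be the conditional mean of $f$ given $v=s$, and define

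$$
b(s)=\tfrac32s^{-3/2}\int_0^su^{1/2}\bar f(u)\,du,\qquad e=f-b(v).
$$

Norms below are taken on $\{v\le r\}$. Jensen's inequality over $v'<v$ shows that the right side of (6) is at least $4\|e\|^2$.

Subtract a constant from $f$ so that $b(r)=0$. Since $\bar f-b=\frac23sb'$, integration by parts gives $\langle e,b(v)\rangle=-\frac13\|b\|^2$. By Cauchy–Schwarz, $\|b\|\le3\|e\|$. Hence

$$
\|f\|^2=\|e\|^2+\tfrac13\|b\|^2\le4\|e\|^2,
$$

which proves (6). Take $r=\lambda\{\mathcal H\le E\}$, divide by $r$, and average over $E$. This shows that $P_\kappa$ has spectral gap at least $\gamma/16$.

The kernel $\kappa=\frac38(vv')^{-1/2}e^{-|\log v-\log v'|}$ is positive semidefinite, as is its restriction to each sublevel set. Rejections add a nonnegative multiplication operator. So $P_\kappa$ is positive semidefinite, and every $w$-warm $\nu$ satisfies

$$
\|\nu P_\kappa^t-\pi\|_{TV}\le\tfrac12\sqrt w\,(1-\gamma/16)^t.\tag{7}
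$$

**From proposals to involutions.** The *accepted flow* $F$ of a sampler is the stationary joint law of the current and proposed positions, restricted to the event of acceptance. It determines the kernel. Warmness is preserved by each iteration, so a telescoping sum gives

$$
\|\nu P^t-\nu P'^t\|_{TV}\le wt\,\|F-F'\|\tag{8}
$$

for $w$-warm $\nu$. Here $\|F-F'\|$ is the total mass of $|F-F'|$.

**Lemma 3.** *Let $\kappa$ be any symmetric transition density on $(Z,\lambda)$, and let $\varepsilon>0$. There is a finite matching of cells in $\mathcal O\times\mathbb R^d$, as in Section 3.1, with the following property. Every involution $\sigma$ that satisfies (3) on the matched cells, outside a set of $\mu$-mass at most $\varepsilon$, has $\|F_\sigma-F_\kappa\|\le5\varepsilon$.*

*Proof.* Choose a compact finite union $Z_0$ of dyadic cubes such that $Z_0\times Z_0$ has mass at least $1-\varepsilon$ under $\kappa\,d\mu\,d\lambda$. Cut $Z_0$ into dyadic cubes $C=X\times K$ of side $\delta$, and let $\kappa_{CC'}$ be the average of $\kappa$ over $C\times C'$. These numbers are symmetric and satisfy $\sum_{C'}\kappa_{CC'}\delta^{2d}\le1$. The corresponding step function tends to $\kappa$ in $L^1(Z_0\times Z_0)$ as $\delta\to0$.

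For a large integer $h$, cut each $K$ into $h^d$ cubes. Allocate $n_{CC'}=\lfloor\kappa_{CC'}\delta^{2d}h^d\rfloor$ of the resulting cells of $C$ to $C'$. Match them with the cells of $C'$ allocated to $C$, matching each cell with itself when $C=C'$.

Under (3), volume on these cells projects to a uniform measure on $X\times X'$ with mass $n_{CC'}\delta^{2d}/h^d$. The step function on $C\times C'$ projects to a uniform measure with mass $\kappa_{CC'}\delta^{4d}$. The two masses agree in the limit $h\to\infty$.

Both flows are obtained by weighting with $\min(\rho(z),\rho(z'))$, which is uniformly continuous on $Z_0\times Z_0$. Take $\delta$ small and then $h$ large. The flow from the matched cells is then within $\varepsilon+o(1)$ of $F_\kappa$, and the unmatched points have $\mu$-mass at most $\varepsilon+o(1)$. The exceptional set contributes at most $2\varepsilon$ more. □

**Part (b).** Realize the matching of Lemma 3 by the construction of Section 3.1, and combine (7) and (8).

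**Part (c).** Extend (3) by the identity to obtain an involution. By Lemma 3 and (8), the kernels of such involutions approach $P_\kappa$ in the strong operator topology of $L^1(\pi)$. By Theorem 2 and Lemma 2, each of them is a strong limit of $(2j+3)$-step samplers. Since $L^1(\pi)$ is separable, a diagonal sequence converges strongly to $P_\kappa$, and so do its powers. Now apply (7). □

## A.6 Proof of Theorem 5

Let $\Psi$ be the guided map. The accepted measure $\mathfrak a=\min(\rho,\rho\circ\Psi)\lambda$ is $\Psi$-invariant and at most $\mu$. Write $x$ and $x'$ for the initial and final positions. The event that one of them lies outside $A$ has $\mathfrak a$-mass at most $2/N^2$.

We find a set $S$ with $\pi(S)=1/2$ and

$$
\mathfrak a(x\in S,\ x'\notin S)\le3/N.\tag{9}
$$

Started from $\nu=\pi(\cdot\mid S)$, the chain then leaves $S$ within $t$ iterations with probability at most $6t/N$. This gives the lower bound.

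**Two steps.** The middle point $y$ satisfies $y=m(x)+hp=m(x')+hp'$ and $x+x'=2m(y)$. The intervals $I_a+I_b$, $a\le b$, are pairwise disjoint. So each $y$ lies in at most two of the sets

$$
Y_a=\{y:2m(y)\in I_a+A\}.
$$

Let $c$ be a median of $m$ under $\pi$. Choose $S$ of mass $1/2$ with $\{m<c\}\subset S\subset\{m\le c\}$.

Consider a move from $S\cap A$ to $S^c\cap A$. If $y\ge c$, then $|y-m(x)|\ge|y-c|$. If $y<c$, the same inequality holds for the reversed move, which has the same middle point. These two cases occupy disjoint ranges of $y$. By invariance of $\mathfrak a$, their total mass is at most

$$
\sum_a\mu\big(x\in I_a,\ y\in Y_a,\ |y-m(x)|\ge|y-c|\big)
\le\sum_a\frac1N\int_{Y_a}\mathcal N(y\mid c,h^2)\,dy\le\frac2N.
$$

Adding $2/N^2$ gives (9).

**One step.** Here $x'=m(x)+hp$ and $x=m(x')+hp'$. If $h\ge N^2$, a proposal lands in $A$ with probability at most $N/(h\sqrt{2\pi})\le1/N$. Then (9) holds for every $S$.

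Suppose that $h<N^2$. Let $\iota(y)$ be the index of the interval nearest to $y$, and give $x$ the unordered label $\{\iota(x),\iota(m(x))\}$. Outside a set of $\mathfrak a$-mass $4/N^2$, we have $x,x'\in A$ and $|p|,|p'|\le N$. The gaps between the intervals exceed $11N^3$, so in that case $\iota(m(x))=\iota(x')$ and $\iota(m(x'))=\iota(x)$. The label is therefore conserved.

Each label has mass at most $2/N$ within $A$. Form $S$ from whole label classes and part of one further class. Within $A$, the flow across the split class is at most the mass of its smaller part, and so at most $1/N$. Since $4/N^2+1/N\le3/N$, we obtain (9).

**Three steps.** Partition phase space into cells of finite positive volume, including all the sets $A\times[i\eta,(i+1)\eta)$, $i\in\mathbb Z$. Let $\kappa$ resample uniformly within the current cell. From any $x\in A$, the next position under $P_\kappa$ has law at least $(1-\theta)\pi(\cdot\mid A)$, where $\theta\to0$ as $\eta\to0$.

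Thus $\|\nu P_\kappa-\pi\|_{TV}\le3/N^2+\theta$ for every 2-warm $\nu$. Lemma 3, Section 3.1 and (8) give a three-step sampler with error at most $4/N^2$. □

## A.7 Proof of Corollary 1

Put $s=d/2+1$ and $W(E)=\int(E-U(x))_+^s\,dx$. The Borell–Brascamp–Lieb theorem [4, 5] states that if $F$ is positive and concave on an open convex subset of $\mathbb R\times\mathbb R^d$, and zero outside it, then $(\int F(E,x)^s\,dx)^{1/(s+d)}$ is concave where it is positive. Hence $\psi=W^{1/(s+d)}$ is concave and increasing for $E>\min U$.

Given $E$, the position has density proportional to $(E-U)_+^{s-1}$. Therefore

$$
\mathbb E[U\mid E]=E-\frac{sW(E)}{W'(E)}=E-\frac s{s+d}\,\frac{\psi(E)}{\psi'(E)}.
$$

For $E<E'$, concavity gives

$$
\frac{\psi(E')}{\psi'(E')}-\frac{\psi(E)}{\psi'(E)}\ge\frac{\psi(E')-\psi(E)}{\psi'(E')}\ge E'-E.
$$

So the conditional mean increases by at most $\frac d{s+d}(E'-E)\le\frac23(E'-E)$.

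The ratio $((E'-u)/(E-u))^{s-1}$ increases in $u<E$, so the conditional laws of $U$ are stochastically ordered. Their Wasserstein-1 distance is therefore the difference of their means. Adding an independent Gamma variable does not increase this distance. Hence the operator $\mathcal Sf=\mathbb E[\,\mathbb E[f(q)\mid E]\mid q\,]$ contracts the Lipschitz constant of a function of $U$ by a factor $2/3$.

A log-concave density has $\operatorname{Var}U<\infty$. So $\|\mathcal S^tf\|=O((2/3)^t)$ for every bounded Lipschitz function $f$ of $U$ with mean zero, and the spectral measure of such an $f$ lies in $[0,2/3]$. These functions are dense among the mean-zero functions of $U$, and $\mathcal S$ vanishes on the orthogonal complement of all functions of $U$. Thus $\gamma\ge1/3$. □
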